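# Control of Discrete Event Systems under Length-Bounded Sensor Attacks: The Solvable Bounds Can Form Any Polynomial-Space Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shu and Lin proved that a specification is the large language of some supervisor under joint sensor-actuator attacks exactly when it is CA-controllable and CA-observable. Their attacker replaces a reading by a string of any length from a regular language, which we assume contains a string of length at most one. We limit attack strings to length $b$ and determine which sets can be the set of bounds $b$ for which the control problem is solvable. If the unbounded problem is solvable, these are exactly the cofinite sets. If it is not, they are exactly the sets decidable in space polynomial in $b$. Every such set occurs for a plant with four observable events, one controllable event, no actuator attack, and one fixed sensor attack.

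Consequently, solvability for some bound, for every bound, and for every sufficiently large bound are $\Sigma^0_1$-, $\Pi^0_1$- and $\Sigma^0_2$-complete, respectively. The condition of Zheng, Shu and Lin is sufficient for the last property, and it cannot be improved to a decidable necessary and sufficient condition. For a fixed system, a supervisor with polynomially many states in $b$ exists whenever any supervisor does, but no degree works for all systems.

## I. Introduction

A supervisor that receives its readings through a network may receive forged ones. In discrete event models of this threat, the attacker intercepts an event and sends a string of events in its place. A basic modeling decision is how long this string may be.

One line of work fixes a limit. Su [3] allows at most $n$ events per intercepted event, because sending events takes time. Meira-Góes et al. [4] synthesize both bounded and unbounded attackers. Zhang et al. [5] treat state estimation under bounded attacks by composing an attack structure with a counter.

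Another line of work imposes no limit. Wakaiki et al. [6] allow arbitrarily many insertions and removals of designated symbols. Zheng, Shu and Lin [1] assign an attack language to each vulnerable transition and also allow actuator attacks. They require the *large language*, an upper bound on the closed-loop behavior, to equal a specification $K$. They prove that this is achievable exactly when $K$ is CA-controllable and CA-observable. A doubly exponential test for CA-observability is given in [2], and deterministic and nonblocking control in the same model is studied in [7].

The model of [1] covers both choices, since an attack language can be truncated at length $b$. Thus [2] decides solvability for each single $b$. It does not say how the answers for different $b$ are related. If $K$ fails the test against the unbounded attacker, a designer would like to know whether some bound repairs it, or even whether every bound does. Since all the data are finite automata, one might expect the answer to stabilize or become periodic as $b$ grows.

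We call the set of solvable bounds the *spectrum*. Our results concern the objective of [1], with regular attack languages that each contain a string of length at most one. They go beyond the work above in four ways.

1. We characterize spectra exactly (Theorem 3). When the unbounded problem is unsolvable, the only restriction is that membership be decidable in space polynomial in $b$. One fixed attack suffices: it overwrites an event $x$ by any string over two other events.
2. We show that the condition of [1] implies solvability for all sufficiently large $b$ (Theorem 2). No decidable condition is equivalent to that property, or to solvability for some $b$, or for all $b$ (Theorem 4).
3. For a fixed system with truncated attack languages, the general bounds of [1] and [2] are exponential in $b$ for the supervisor and doubly exponential for the test. We reduce them to polynomially many states and polynomial space (Theorem 1). Neither degree can be bounded independently of the system (Theorem 5).
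4. Among attacks that overwrite every attackable event by an arbitrary string over a fixed set of events, we identify exactly those for which all spectra occur (Theorem 6).

Several ideas come from elsewhere. The term "spectrum" and the form of Theorem 3 follow the description of first-order spectra by Jones and Selman [8]. Recognizing incorrect computations is the method of Meyer and Stockmeyer [9]. Storing counters as offsets within a period of unknown length is familiar from parametric timed automata [10]. Controlling one-sided errors with a complementary counter is familiar from lossy counter machines [11]. Theorem 1 prunes a subset construction by simulation, as in [12]. The main new step is in Section V, where a plant that does not depend on $b$ forces the observations to maintain counters of capacity exactly $b$.

Sections II and III give the model and the problem. Section IV contains the upper bounds, Section V the construction, and Section VI the main results. Section VII classifies overwrite attacks, and Section VIII concludes. The proofs are collected in the appendices.

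## II. Discrete Event Systems under Length-Bounded Cyber Attacks

We recall the model of [1] and add a length bound. Throughout, $\mathbb N=\{1,2,\dots\}$.

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$. Its controllable, uncontrollable and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$, and $P:\Sigma^*\to\Sigma_o^*$ is the natural projection. The specification is $K=L(H)$, where $H$ is the restriction of $G$ to a set $Q_H\ni q_0$ of safe states.

The events with attackable sensors and actuators form the sets $\Sigma_o^a\subseteq\Sigma_o$ and $\Sigma_c^a\subseteq\Sigma_c$. Each transition $tr$ labeled in $\Sigma_o^a$ has an attack language $A_{tr}\subseteq\Sigma_o^*$, marked by a finite automaton $F_{tr}$ without $\varepsilon$-moves. We assume that each $A_{tr}$ contains a string of length at most one, so that no truncation is empty. These data form an *instance* $I$.

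Let $b\in\mathbb N\cup\{\infty\}$. The observations of $s=\sigma_1\cdots\sigma_m\in L(G)$ under the bound $b$ are
$$\Phi_b(s)=L_1\cdots L_m .$$
Here $L_i=\{u\in A_{tr}:|u|\le b\}$ if the $i$-th transition $tr$ of $s$ is attackable, and $L_i=\{P(\sigma_i)\}$ otherwise. The map $\Phi_\infty$ is the map $\Phi^\pi$ of [1]. We extend $\Phi_b$ to languages by union.

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ whose values contain $\Sigma_{uc}$. It *has $M$ states* if $\mathcal S(t)$ is a function of the state reached on $t$ in a complete deterministic automaton with $M$ states.

**Definition 1** ([1], in the form derived in its Appendix C). The large language $L_b(\mathcal S)$ contains $\varepsilon$. It contains $s\sigma$ exactly when $s\in L_b(\mathcal S)$, $s\sigma\in L(G)$, and
$$\sigma\in\Sigma_{uc}\cup\Sigma_c^a\quad\text{or}\quad(\exists t\in\Phi_b(s))\ \sigma\in\mathcal S(t).$$
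We call $\mathcal S$ a *solution for $b$* if $L_b(\mathcal S)=K$.

For $\sigma\in\Sigma$, put
$$K_\sigma^+=\{s:s\sigma\in K\},\qquad K_\sigma^-=\{s\in K:s\sigma\in L(G)-K\}.$$
By [1, Theorem 3], a solution for $b$ exists if and only if two conditions hold. The first is CA-controllability: $K_\sigma^-=\emptyset$ for all $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$. It does not involve $b$. The second is CA-observability:
$$(\forall\sigma\in\Sigma)(\forall s\in K_\sigma^+)\quad\Phi_b(s)\not\subseteq\Phi_b(K_\sigma^-).\tag{1}$$

When both hold, the *CA-supervisor* is a solution. It disables $\sigma$ when the state estimate
$$SE_b(t)=\{\delta(q_0,s):s\in K,\ t\in\Phi_b(s)\}$$
contains a state from which $\sigma$ leads to $Q-Q_H$.

Let $\hat Q$ be the disjoint union of the state sets of the $F_{tr}$, taken over the attackable transitions of $H$. For $b=\infty$, the observer of [1, Section IV] realizes the CA-supervisor with at most $2^{|Q_H|+|\hat Q|}$ states.

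## III. Problem Statement

**Definition 2.** The *spectrum* of an instance $I$ is
$$\mathrm{Sp}(I)=\{b\in\mathbb N\cup\{\infty\}:\text{a solution for }b\text{ exists}\}.$$

**Spectrum Problem.** Determine which subsets of $\mathbb N\cup\{\infty\}$ are spectra, and which of their properties can be decided from $I$.

The supervisor may depend on $b$, but the instance may not. Both sides of (1) grow with $b$, so the spectrum need not be an interval.

Our lower bounds use a restricted class of instances.

**Definition 3.** An instance is *standard* if
$$\Sigma=\Sigma_o=\{0,1,x,c\},\quad\Sigma_c=\{c\},\quad\Sigma_c^a=\emptyset,\quad\Sigma_o^a=\{x\},$$
every attack language is $\{0,1\}^*$, and there are disjoint regular languages $U,V\subseteq\{0,1,x\}^*$ with
$$L(G)=\{0,1,x\}^*\cup(U\cup V)c,\qquad K=\{0,1,x\}^*\cup Uc.$$

In a standard instance, $\Phi_b$ replaces each $x$ by an arbitrary binary string of length at most $b$. With this $\Phi_b$, define for any $U,V\subseteq\{0,1,x\}^*$
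$$B(U,V)=\{b\in\mathbb N\cup\{\infty\}:(\forall s\in U)\ \Phi_b(s)\not\subseteq\Phi_b(V)\}.$$

**Proposition 1.** From regular languages $U,V\subseteq\{0,1,x\}^*$, one can compute a standard instance with spectrum $B(U,V)$.

**Example 1.** Let $U=\{x0\}$, and let $V$ consist of $x$ and all binary strings of even length. An observation of $x0$ avoids $\Phi_b(x)$ only if its length is $b+1$. It then avoids $\Phi_b(V)$ exactly when $b+1$ is odd. The spectrum is the set of even positive integers.

**Remark 1.** In general, the large language may contain strings that the closed loop cannot generate [1, Remark 1]. This does not happen in a standard instance, because only the last event of a string can be controlled. Our lower bounds therefore do not rely on that overapproximation. They do rely on the requirement that the large language equal $K$, and not merely be contained in it.

**Remark 2.** One may require every attack language to contain the true event. This can be arranged with one unobservable, uncontrollable event $e$. Replace each $x$-transition by two transitions labeled $e$ and $0$ through a new safe state, and let $\Sigma_o^a=\{0\}$. Give the new $0$-transitions the attack language $\{0,1\}^*$ and the old ones $\{0\}$. The observations of the strings preceding $c$ are unchanged, so the spectrum is unchanged.

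## IV. State Estimation and Finite-State Supervisors under a Length Bound

Truncation adds a counter to each $F_{tr}$, so the general bound on the observer becomes exponential in $b$. However, it is enough to remember the least possible counter value at each state of $\hat Q$.

Call $B\subseteq\mathbb N$ a *polynomial-space set* if $\{1^b:b\in B\}$ is in PSPACE, that is, if membership of $b$ is decidable in space $b^{O(1)}$.

**Theorem 1.** Let $I$ be an instance.

1. For $b\in\mathbb N$, the estimate $SE_b$ is computed by a deterministic automaton with at most $2^{|Q_H|}(b+2)^{|\hat Q|}$ states. If $b\in\mathrm{Sp}(I)$, some solution for $b$ has at most this many states.
2. $\mathrm{Sp}(I)\cap\mathbb N$ is a polynomial-space set. Moreover, "$b\in\mathrm{Sp}(I)$" is decidable given $I$ and $b\in\mathbb N$.

The next theorem relates bounded attacks to unbounded ones. Let $f\ge1$ be an upper bound on the number of states of every $F_{tr}$.

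**Theorem 2.** If $\mathcal S$ has $M$ states and $b\ge fM$, then $L_b(\mathcal S)=L_\infty(\mathcal S)$. Consequently:

1. If $\infty\in\mathrm{Sp}(I)$, one supervisor is a solution for every $b\ge f\,2^{|Q_H|+|\hat Q|}$.
2. If $\infty\notin\mathrm{Sp}(I)$, every finite-state solution for $b\in\mathbb N$ has more than $b/f$ states.

Thus the condition of [1] holds exactly when a fixed amount of memory suffices for arbitrarily large bounds. It remains to find out what can happen when the memory grows with $b$.

## V. Simulation of Counters by Sensor Attacks

**Definition 4.** A *counter automaton* $\mathcal C$ is a nondeterministic finite automaton without $\varepsilon$-moves, over an alphabet $\Lambda=\{1,\dots,m\}$, equipped with $k\ge1$ counters. With *capacity* $b\in\mathbb N$, the counters range over $\{0,\dots,b\}$ and start at $0$. Each transition applies one of three instructions to each counter:

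- *keep* leaves the value unchanged;
- *inc* is executable only if the value is less than $b$, and adds $1$;
- *wrap* is executable only if the value is $b$, and sets it to $0$.

A string is accepted if it labels an executable path from the initial state to a marked state. We call $\mathcal C$ *$b$-universal* if, with capacity $b$, it accepts every string in $\Lambda^+$.

**Proposition 2.** For every polynomial-space set $B$, there is a counter automaton that is $b$-universal exactly when $b\in B$. It can be computed from a Turing machine deciding $B$ and a polynomial bound on its space.

Fix $\mathcal C$, let $T$ be its set of transitions, and put $w=|T|+2k$. We construct $U$ and $V$ so that a string of $U$ supplies an input of $\mathcal C$, an observation proposes a run, and a string of $V$ exposes an error in that proposal.

### A. Tables

A *cell* is a string $0^{p+2}1^{\bar p+2}$ with $p,\bar p\ge0$. A *round with letter* $a\in\Lambda$ consists of $w$ cells followed by the label $(01)^a$. A *table* is a concatenation of one or more rounds, and its *input* is the sequence of their letters. We number the cells of a table consecutively and write $p_i,\bar p_i$ for the parameters of cell $i$.

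In a table, each maximal block of equal symbols of length at least two is one of the two blocks of a cell. Hence the decomposition into cells and labels is unique. Also, $0011$ occurs once in each cell and nowhere else. We call this occurrence the *mark* of the cell. It is preceded by $p$ symbols of the cell.

The first $|T|$ cells of each round are indexed by $T$. The remaining cells are an *upper cell* and a *lower cell* for each counter, in a fixed order. A round *selects* $\tau\in T$ if the cell of $\tau$ is the only one of its first $|T|$ cells with $p=0$.

A table is *admissible* if the following hold.

- **(A1)** Every round selects a transition whose letter is the letter of the round. The selected transitions form a path from the initial state to a marked state.
- **(A2)** If a round selects *inc* for a counter, the upper cell of that counter in that round has $\bar p\ge1$. If it selects *wrap*, the lower cell has $p=0$.
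- **(A3)** The lower cell of a counter has $\bar p=0$ in the first round, and in any round immediately after one that selects *wrap* for that counter.

Some cells have a *drift*, determined by the instruction that their round selects for their counter:

| | keep | inc | wrap |
|---|---|---|---|
| upper cell | $0$ | $+1$ | none |
| lower cell | $0$ | $-1$ | none |

An admissible table is *$b$-valid* if the following also hold.

- **(B1)** $p_i+\bar p_i=b$ for every cell $i$.
- **(B2)** $p_{i+w}\ge p_i+d$ whenever cell $i$ has drift $d$ and is not in the last round.

Condition (B2) is only an inequality. It suffices because $p$ in the upper cell bounds the counter from above, while $\bar p$ in the lower cell bounds it from below.

**Proposition 3.** Let $b\in\mathbb N$. The transitions selected by a $b$-valid table form an accepting run of $\mathcal C$ with capacity $b$. Conversely, every $z\in\Lambda^+$ accepted with capacity $b$ is the input of a $b$-valid table.

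### B. The languages $U$ and $V$

For $z=a_1\cdots a_n\in\Lambda^+$, let
$$s_z=(00x11)^w(01)^{a_1}\cdots(00x11)^w(01)^{a_n},\qquad U=\{s_z:z\in\Lambda^+\}.$$

Write $\mathrm{mk}(u)$ for the number of occurrences of $0011$ in $u$. For $a\in\Lambda$ and $d\in\{-1,0,1\}$, let $W_{a,d}$ be the set of prefixes of admissible tables that end just before the mark of a cell with drift $d$ in a round with letter $a$.

Let $V=V_1\cup V_2\cup V_3$, where:

- $V_1$ is the set of binary strings that are not admissible tables.
- $V_2=(\{\varepsilon\}\cup\{0,1\}^*1)\;00x10\;\{0,1\}^*$.
- $V_3$ is the set of strings $u\,0011\,x^w\,y\,0011\,v$, with $u,y,v\in\{0,1\}^*$, such that for some $a$ and $d$,
$$u\in W_{a,d},\qquad|y|\le4w+2a+d-5,\qquad\mathrm{mk}(u)+1+\mathrm{mk}(v)\equiv0\pmod w.\tag{2}$$

None of these languages depends on $b$. The language $V_2$ detects a cell that is too short. The language $V_3$ detects corresponding marks in consecutive rounds that are too close.

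**Proposition 4.** The languages $U$ and $V$ are regular and computable from $\mathcal C$. For $b\in\mathbb N$ and $z\in\Lambda^+$, the set $\Phi_b(s_z)-\Phi_b(V)$ is exactly the set of $b$-valid tables with input $z$. Moreover, $\Phi_\infty(V)=\{0,1\}^*$.

Propositions 3 and 4 give
$$B(U,V)=\{b\in\mathbb N:\mathcal C\text{ is }b\text{-universal}\}.\tag{3}$$

**Example 2.** Let $\mathcal C$ have one state, which is marked, one letter, one counter, and two transitions, *inc* and *wrap*. Then $w=4$. For $b=1$, the run *inc*, *wrap* is represented by the table
$$00111\ \,00011\ \,\underline{0011}1\ \,00011\ \,01\quad00011\ \,00111\ \,0\underline{0011}\ \,00111\ \,01 .$$
The marks of the two upper cells are underlined. There are $19$ symbols between them, while $x^wy$ in (2) can cover at most $18$. If the second underlined mark were one place to the left, ignoring the increment, the table would belong to $\Phi_1(V_3)$.

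## VI. Solution to the Spectrum Problem

The restrictions found in Section IV are the only ones.

**Theorem 3.** For $B\subseteq\mathbb N\cup\{\infty\}$, the following are equivalent.

1. $B$ is the spectrum of an instance.
2. $B$ is the spectrum of a standard instance.
3. Either $\infty\in B$ and $\mathbb N-B$ is finite, or $\infty\notin B$ and $B$ is a polynomial-space set.

**Example 3.** There is a standard instance that is solvable exactly when $b$ is prime. Another is solvable for every finite bound but not against the unbounded attacker.

The construction is effective, which limits what any extension of the condition of [1] can achieve.

**Theorem 4.** For arbitrary instances, and also for standard instances:

1. Solvability for some $b\in\mathbb N$ is $\Sigma^0_1$-complete.
2. Solvability for every $b\in\mathbb N$ is $\Pi^0_1$-complete.
3. Solvability for every sufficiently large $b\in\mathbb N$ is $\Sigma^0_2$-complete.

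In particular, all three properties are undecidable, and no computable function of the instance bounds the least element of a nonempty spectrum.

The polynomial bounds of Theorem 1 are also optimal, in the following sense.

**Theorem 5.**

1. For every $k\ge1$, there is a standard instance with spectrum $\mathbb N$ such that, for every $b\in\mathbb N$, every finite-state solution for $b$ has at least $(b+1)^k$ states.
2. For every $k\ge1$, there is a standard instance whose spectrum cannot be decided in space $O(b^k)$.
3. There is a single standard instance for which solvability, with $b$ given in binary as the only input, is EXPSPACE-complete.

## VII. Overwrite Attacks

The attack in a standard instance belongs to a natural family. An *overwrite attack* is given by a nonempty set $\Sigma_o^a$ of attackable events and a set $\Sigma_f\subseteq\Sigma_o$ of *forgeable* events. Every attack language is $\Sigma_f^*$. Standard instances have $\Sigma_o^a=\{x\}$ and $\Sigma_f=\{0,1\}$.

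**Theorem 6.** Consider an overwrite attack.

1. If $\Sigma_f=\emptyset$ or $\Sigma_f\cap\Sigma_o^a\ne\emptyset$, every spectrum under this attack is downward closed in $\mathbb N\cup\{\infty\}$.
2. If $|\Sigma_f|=1$, then $\mathrm{Sp}(I)\cap\mathbb N$ is eventually periodic for every instance $I$ with this attack.
3. If $|\Sigma_f|\ge2$ and $\Sigma_f\cap\Sigma_o^a=\emptyset$, every set described in Theorem 3 is the spectrum of an instance with this attack.

The three cases cover all overwrite attacks. Within this family, Theorem 3 therefore needs both features of the standard attack: two events are forgeable, and no attackable event is forgeable. In particular, the spectrum is downward closed when every observable event can be forged.

## VIII. Conclusions

We have determined how solvability of the large-language control problem of [1] can depend on a bound on the length of attack strings. If the condition of [1] holds, all sufficiently large bounds are solvable. If it fails, the solvable bounds can form any polynomial-space set, and it is undecidable whether there are any. For a fixed system and a given bound, polynomial space suffices for the test and polynomially many states suffice for the supervisor. A classification like Theorem 6 for all fixed regular attack languages remains open.

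## Appendix A: Proof of Proposition 1

If $U\cap V\ne\emptyset$, then $B(U,V)=\emptyset=B(\{\varepsilon\},\{x\})$. We may therefore assume that $U$ and $V$ are disjoint.

Take the product of complete deterministic automata for $U$ and $V$ over $\{0,1,x\}$, and declare its states safe. Add one safe and one unsafe state, both without outgoing transitions. Let $c$ lead to the former from states accepting $U$, and to the latter from states accepting $V$.

This is a standard instance. It has $K_\sigma^-=\emptyset$ for $\sigma\ne c$, together with $K_c^+=U$ and $K_c^-=V$. Hence $K$ is CA-controllable, and (1) says that $b\in B(U,V)$. ∎

## Appendix B: Proof of Theorem 1

*Part 1.* Form a nondeterministic automaton with states $Q_H\cup(\hat Q\times\{0,\dots,b\})$ and initial state $q_0$. Keep each unattackable transition of $H$, with its label projected by $P$. For each attackable transition $tr=(q,\sigma,q')$ of $H$, add:

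- an $\varepsilon$-move from $q$ to $(r,0)$, where $r$ is the initial state of $F_{tr}$;
- an $\alpha$-move from $(r,i)$ to $(r',i+1)$, for each $i<b$ and each transition $(r,\alpha,r')$ of $F_{tr}$;
- an $\varepsilon$-move from $(r,i)$ to $q'$, for each $i$ and each marked state $r$ of $F_{tr}$.

Let $X(t)$ be the set of states reachable on $t$. Then $X(t)\cap Q_H=SE_b(t)$.

Define the *summary* of $X(t)$ to be $X(t)\cap Q_H$ together with the numbers $\mu(r)=\min\{i:(r,i)\in X(t)\}$ for $r\in\hat Q$, where $\min\emptyset=\infty$. There are at most $2^{|Q_H|}(b+2)^{|\hat Q|}$ summaries.

If $i\le j$, every $\alpha$-move from $(r,j)$ to $(r',j+1)$ is matched by one from $(r,i)$ to $(r',i+1)$. The $\varepsilon$-moves out of a pair do not depend on its counter. Hence discarding all pairs $(r,j)$ with $j>\mu(r)$ before reading $\alpha$ does not change the summary of $X(t\alpha)$.

The summaries therefore form a deterministic automaton $O_b$ that computes $SE_b$. It realizes the CA-supervisor.

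*Part 2.* For each $\sigma\in\Sigma$, form a nondeterministic automaton over $\Sigma$ whose states are pairs $(q,o)$, with $q\in Q_H$ and $o$ a state of $O_b$. It starts at the pair of initial states. For each transition $tr=(q,\alpha,q')$ of $H$, it has an $\alpha$-move from $(q,o)$ to $(q',o')$ whenever some observation of $tr$ under the bound $b$ leads from $o$ to $o'$. Mark $(q,o)$ if the estimate in $o$ contains no state from which $\sigma$ leads to $Q-Q_H$.

This automaton accepts
$$\{s\in K:\Phi_b(s)\not\subseteq\Phi_b(K_\sigma^-)\}.$$
Its moves are found by breadth-first search in the products of $O_b$ with the $F_{tr}$. For fixed $I$, it is thus constructed in time polynomial in $b$.

Condition (1) says that, for each $\sigma$, this language contains $K_\sigma^+$. Inclusion of nondeterministic finite automata is in PSPACE, and CA-controllability does not depend on $b$. The whole procedure is effective in $I$ and $b$. ∎

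## Appendix C: Proof of Theorem 2

Suppose $u\in A_{tr}$ leads the automaton of $\mathcal S$ from a state $o$ to a state $o'$. A shortest suitable path in its product with $F_{tr}$ gives a string $u'\in A_{tr}$ with $|u'|<fM$ that also leads from $o$ to $o'$.

Given $t\in\Phi_\infty(s)$, shorten each of its attack strings in this way. The result is a string $t'\in\Phi_b(s)$ with $\mathcal S(t')=\mathcal S(t)$. Since also $\Phi_b(s)\subseteq\Phi_\infty(s)$, the recursions in Definition 1 for $b$ and $\infty$ coincide.

For part 1, apply this to the CA-supervisor for $\infty$. For part 2, a solution for $b$ with $M\le b/f$ states would also be a solution for $\infty$. ∎

## Appendix D: Proof of Proposition 2

*Counting.* We use $k$ counters as the digits of a number in base $b+1$. A *tick* is one of the following $k+1$ instruction vectors. For $1\le j\le k$, wrap counters $1,\dots,j-1$, increment counter $j$, and keep the others. The remaining vector, called *overflow*, wraps all counters.

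Exactly one tick is executable at any time. Starting from zero, counter $1$ first wraps at tick $b+1$, and the first overflow is tick $N=(b+1)^k$.

*Computations.* Take a deterministic one-tape machine deciding $\{1^b:b\in B\}$ in polynomial space. Choose $k\ge2$ such that, for every $b\ge1$, its head stays within the first $N-1$ tape squares.

Write a configuration as $\#$ followed by $N-1$ tape symbols, one of which also carries the state. Let a halting configuration be its own successor. Let $\omega_b$ be the infinite concatenation of the successive configurations on input $1^b$. Its first $N+1$ symbols are
$$\#\,(\mathrm{start},1)\,1^{b-1}\,\square^{\,N-1-b}\,\#,\tag{4}$$
where $\square$ is the blank. There is a function $g$, independent of $b$, such that
$$\omega_b[i+N]=g(\omega_b[i-1],\omega_b[i],\omega_b[i+1])\qquad(i\ge2).$$

Identify the alphabet of $\omega_b$ with $\Lambda$. On input $z$, the automaton $\mathcal C$ chooses nondeterministically to verify one of three conditions.

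(a) *The string $z$ differs from (4) at one of its first $\min(|z|,N+1)$ positions.* The automaton ticks on every symbol from the second onward. The first wrap occurs at position $b+2$, where the blanks begin. The first overflow occurs at position $N+1$. Thus the finite control always knows the expected symbol.

(b) *For some $i$ with $2\le i\le|z|-N$, we have $z[i+N]\ne g(z[i-1],z[i],z[i+1])$.* The automaton guesses $i$, stores the three symbols, and ticks from position $i+1$ onward. The first overflow identifies position $i+N$.

(c) *No symbol of $z$ carries the rejecting state.* This needs no counters.

By induction on positions, (a) and (b) both fail exactly when $z$ is a prefix of $\omega_b$. Hence the nonempty strings not accepted are exactly the prefixes of $\omega_b$ that contain the rejecting state. Such a prefix exists if and only if $b\notin B$. The construction is effective. ∎

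## Appendix E: Proof of Proposition 3

Take a $b$-valid table. For a given counter, let $\mathrm{up}_h$ be the parameter $p$ of its upper cell in round $h$, and let $\mathrm{lo}_h$ be the parameter $\bar p$ of its lower cell in that round.

We show by induction on $h$, for all counters together, that the first $h-1$ selected transitions are executable and that the resulting counter value $\nu_h$ satisfies
$$\mathrm{lo}_h\le\nu_h\le\mathrm{up}_h.\tag{5}$$
For $h=1$, we have $\nu_1=0$, and $\mathrm{lo}_1=0$ by (A3).

Assume (5), and consider the instruction selected in round $h$. The statements below about round $h+1$ apply when that round exists.

*Case 1: keep.* The instruction is executable. By (B1) and (B2), $\mathrm{up}_{h+1}\ge\mathrm{up}_h$ and $\mathrm{lo}_{h+1}\le\mathrm{lo}_h$.

*Case 2: inc.* By (A2) and (B1), $\nu_h\le\mathrm{up}_h<b$, so the instruction is executable. By (B1) and (B2), $\mathrm{up}_{h+1}\ge\mathrm{up}_h+1$ and $\mathrm{lo}_{h+1}\le\mathrm{lo}_h+1$.

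*Case 3: wrap.* By (A2) and (B1), $\mathrm{lo}_h=b$. Hence $\nu_h=b$, and the instruction is executable. Then $\nu_{h+1}=0$, and $\mathrm{lo}_{h+1}=0$ by (A3).

In each case, (5) is preserved. All selected transitions, including the last, are therefore executable. By (A1), they form an accepting run.

Conversely, take an accepting run on $z$. In round $h$, put $p=0$ in the cell of the $h$-th transition, and $p=b\ge1$ in the cells of the other transitions. If a counter has value $\nu$ before that transition, put $p=\nu$ in its upper cell and $p=b-\nu$ in its lower cell. Put $\bar p=b-p$ everywhere.

Conditions (A1)–(A3) and (B1) follow from the definition of a run, and (B2) holds with equality. ∎

## Appendix F: Proof of Proposition 4

A finite automaton can check admissibility. It tracks the cell number modulo $w$, tests whether $p$ and $\bar p$ are zero, and remembers the transitions selected in the current and previous rounds. The same information determines the drift of a cell and the letter of its round. Thus the admissible tables and the sets $W_{a,d}$ are effectively regular, and so are $U$ and $V$.

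Since $V_1$ contains no $x$, a binary string avoids $\Phi_b(V_1)$ exactly when it is an admissible table. Fix $b\in\mathbb N$. We establish three facts.

*Step 1. A table belongs to $\Phi_b(V_2)$ if and only if some cell has $p+\bar p<b$.*

Every cell can be written as $00\,(0^p1^{\bar p+1})\,1$. It is followed by $0$, and it either begins the table or is preceded by $1$. If $p+\bar p<b$, the middle part can replace the $x$ in $V_2$.

Conversely, suppose the table is an observation of a string in $V_2$. The displayed $00$ begins a maximal block of zeros, so it begins a cell. The first occurrence of $10$ after that point starts at the last symbol of this cell. Hence the cell has length $p+\bar p+4\le2+b+1$.

*Step 2. Let $t$ be a table all of whose cells have $p+\bar p\ge b$. Then $t\in\Phi_b(s_z)$ if and only if $t$ satisfies (B1) and has input $z$.*

For the "if" direction, replace each $x$ by $0^p1^{\bar p}$, using the parameters of the corresponding cell.

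For the converse, consider a factor $00y11$ of $t$ arising from a factor $00x11$ of $s_z$. It is followed by $0$, and it either begins $t$ or is preceded by $1$. It therefore starts at the start of a cell and ends at the end of a cell, so it contains a whole cell. That cell has length at least $b+4$, while the factor has length at most $b+4$. Thus the factor is a single cell with $p+\bar p=b$.

All remaining symbols of $t$ come from the labels of $s_z$ and form blocks of length one. So $t$ has no other cells, and its input is $z$.

*Step 3. An admissible table $t$ satisfying (B1) belongs to $\Phi_b(V_3)$ if and only if it violates (B2).*

Let cell $i$ have drift $d$ and lie in a round with letter $a$ that is not the last round. Cell $i+w$ starts $w(b+4)+2a$ positions after cell $i$. The number of symbols strictly between their marks is therefore
$$\ell_i=w(b+4)+2a+p_{i+w}-p_i-4.$$
Condition (B2) fails at $i$ exactly when $p_{i+w}-p_i\le d-1$, that is, when
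$$\ell_i\le wb+(4w+2a+d-5).\tag{6}$$
The number in parentheses is nonnegative. As $y$ varies subject to (2), the observations of $x^wy$ are exactly the binary strings whose length is at most the right side of (6).

Suppose (B2) fails at $i$. Let $u$ be the part of $t$ before mark $i$, and let $v$ be the part after mark $i+w$. Then $u\in W_{a,d}$. If $t$ has $n$ rounds, then
$$\mathrm{mk}(u)+1+\mathrm{mk}(v)=(i-1)+1+(nw-i-w)\equiv0\pmod w.$$
Together with (6), this gives $t\in\Phi_b(V_3)$.

Conversely, suppose $t$ is an observation of a string $u\,0011\,x^wy\,0011\,v$ satisfying (2). The two displayed copies of $0011$ are the marks of cells $i<i'$.

The prefix $u$ determines $i$ and the parameters of all earlier cells. Since $u\in W_{a,d}$, cell $i$ is a counter cell. The transition cells of its round precede it, so $u$ also determines the transition selected in that round. Hence cell $i$ of $t$ has drift $d$, and by (A1) its round has letter $a$.

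The congruence in (2) gives $i'\equiv i\pmod w$, so $i'\ge i+w$. Thus cell $i$ is not in the last round, and $\ell_i$ is at most the number of symbols between marks $i$ and $i'$. That number is at most the right side of (6). So (B2) fails at $i$.

Steps 1–3 identify $\Phi_b(s_z)-\Phi_b(V)$ as claimed. Finally, by Step 1, every table lies in $\Phi_b(V_2)$ for all large $b$. Every other binary string lies in $V_1$. Hence $\Phi_\infty(V)=\{0,1\}^*$. ∎

## Appendix G: Proof of Theorem 3

Statement 2 implies statement 1, and statement 1 implies statement 3 by Theorems 1 and 2. Assume statement 3.

If $\infty\notin B$, then Proposition 2, equation (3) and Proposition 1 give a standard instance with spectrum $B$.

If $\infty\in B$, let $D=\mathbb N-B$, which is finite. Put
$$U=\{1^j0\,0^j1\,x:j\in D\},\qquad V=\{1^j0\,x\,1\,y:j\in D,\ y\in\{0,1\}^*,\ |y|\le j\}.$$
The unattacked prefixes $1^j0$ keep the observations for different $j$ disjoint. Fix $j$ and omit this prefix.

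- If $b<j$, the observation $0^j1$ avoids $\Phi_b(V)$, because the $x$ in $V$ would have to produce $0^j$.
- If $b=j$, every observation $0^j1y$ with $|y|\le j$ belongs to $\Phi_b(V)$.
- If $j<b\le\infty$, the observation $0^j10^{j+1}$ avoids $\Phi_b(V)$, because more than $j$ symbols follow its only $1$.

Thus $B(U,V)=(\mathbb N\cup\{\infty\})-D=B$, and Proposition 1 applies. ∎

## Appendix H: Proof of Theorem 4

By Theorem 1, the predicate "$b\in\mathrm{Sp}(I)$" is decidable. This places the three properties in the stated classes.

For hardness, we use the following sets, defined from a given Turing machine.

1. Take the set of $b$ such that the machine halts on empty input within $b$ steps. It is nonempty exactly when the machine halts.
2. Take the complement of that set. It equals $\mathbb N$ exactly when the machine does not halt.
3. Regard the machine as an enumerator, and take the set of $b$ such that it outputs no new element at step $b$. This set is cofinite exactly when the enumerated set is finite. Finiteness of a recursively enumerable set is $\Sigma_2^0$-complete [15].

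Each set is decided by simulating $b$ steps, within a polynomial space bound computable from the machine. Propositions 1–4 compute a standard instance with that spectrum, which gives the three reductions.

Finally, every nonempty spectrum meets $\mathbb N$ by Theorem 2. A computable bound on its least element would therefore make the first property decidable. ∎

## Appendix I: Proof of Theorem 5

*Part 1.* Let $\mathcal C$ have one state, which is marked, one input letter, and the $k+1$ ticks of Appendix D as its transitions. It has exactly one run on each input and is $b$-universal for every $b$. By (3), $B(U,V)=\mathbb N$. In particular, $U$ and $V$ are disjoint and define a standard instance.

Fix $b$, put $N=(b+1)^k$, and suppose $\mathcal S$ is a solution for $b$ with fewer than $N$ states. Since $V\subseteq K$ and $Vc\subseteq L(G)-K$, we have
$$c\in\mathcal S(t)\ \Longrightarrow\ t\notin\Phi_b(V).\tag{7}$$

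Let $z$ be the input of length $N$. Since $s_zc\in K$, some $t\in\Phi_b(s_z)$ has $c\in\mathcal S(t)$. By (7) and Proposition 4, $t$ is a $b$-valid table. By Proposition 3, its last round selects overflow.

Among the prefixes of $t$ consisting of $0,1,\dots,N-1$ rounds, two lead to the same supervisor state. Delete the rounds between them to obtain a table $t'$. Then $c\in\mathcal S(t')$. Also, $t'$ satisfies (B1), so $t'\in\Phi_b(s_{z'})$ for an input $z'$ with $1\le|z'|<N$.

By (7) and Proposition 4, $t'$ is $b$-valid. Its last round still selects overflow. By Proposition 3, overflow is then executable before tick $N$, a contradiction.

*Parts 2 and 3.* For $L\subseteq\{0,1\}^*$, let $B_L$ be the set of integers with binary expansion $1u$ for some $u\in L$. If $L\in\mathrm{DSPACE}(2^{O(n)})$, then $B_L$ is a polynomial-space set. By Theorem 3, it is the spectrum of a standard instance.

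For part 2, the space hierarchy theorem gives $L\in\mathrm{DSPACE}(2^{(k+1)n})-\mathrm{DSPACE}(2^{kn})$. Then $B_L$ cannot be decided in space $O(b^k)$.

For part 3, padding gives an EXPSPACE-complete language $L$ in $\mathrm{DSPACE}(2^n)$. The map $u\mapsto1u$ proves hardness, and Theorem 1 gives membership in EXPSPACE. ∎

## Appendix J: Proof of Theorem 6

If $K$ is not CA-controllable, the spectrum is empty. For parts 1 and 2, it thus suffices to study (1). Under an overwrite attack, $\Phi_b$ acts event by event, so it is defined on all strings.

*Part 1.* If $\Sigma_f=\emptyset$, then $\Phi_b$ does not depend on $b$. Otherwise, choose $x\in\Sigma_f\cap\Sigma_o^a$.

Suppose (1) fails for some $b\in\mathbb N$, event $\sigma$ and string $s\in K_\sigma^+$. Let $t\in\Phi_b(s)$ be obtained from $P(s)$ by replacing every attackable event by $x^b$. Then $t\in\Phi_b(s')$ for some $s'\in K_\sigma^-$. Write
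$$P(s')=Z_0\alpha_1Z_1\cdots\alpha_nZ_n,$$
where the $\alpha_i$ are unattackable events and $Z_i\in(\Sigma_o^a)^*$.

Since $\alpha_i\ne x$, its occurrence in $t$ comes from an unattackable event of $P(s)$. We obtain a factorization
$$P(s)=Y_0\alpha_1Y_1\cdots\alpha_nY_n$$
in which the part of $t$ coming from $Y_i$ belongs to $\Phi_b(Z_i)$.

Suppose $Y_i$ has $j$ attackable events and $\ell$ other events. The latter all belong to $\Sigma_f$, and $\ell+jb\le|Z_i|b$. Hence $j\le|Z_i|$, and $\ell+jb'\le|Z_i|b'$ for every finite $b'\ge b$. It follows that $\Phi_{b'}(Y_i)\subseteq\Phi_{b'}(Z_i)$, and so $\Phi_{b'}(s)\subseteq\Phi_{b'}(s')$.

Taking unions gives the same inclusion for $b'=\infty$. Thus (1) fails for every $b'\ge b$.

*Part 2.* We use two published results.

- By Parikh's theorem [13], the vectors of letter counts of the strings in a regular language form a Presburger-definable set.
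- By Bogart, Goodrick and Woods [14, Theorem 1.15, Property 1], the following holds. If sets $S_b\subseteq\mathbb Z^n$ are defined by one Presburger formula that may also use multiplication by the unquantified parameter $b$, then $\{b:S_b\ne\emptyset\}$ is eventually periodic.

Let $\Sigma_f=\{0\}$. By part 1, we may assume $0\notin\Sigma_o^a$. Fix $\sigma$. Obtain $U$ and $V$ from $P(K_\sigma^+)$ and $P(K_\sigma^-)$ by renaming all attackable events to a single symbol $x$. Let $D_U$ and $D_V$ be complete deterministic automata for them.

Every string factors uniquely as $y_0\alpha_1y_1\cdots\alpha_ny_n$, with $y_i\in\{0,x\}^*$ and $\alpha_i\notin\{0,x\}$. Its observations are the strings $0^{\ell_0}\alpha_10^{\ell_1}\cdots\alpha_n0^{\ell_n}$ with $\ell_i\in J_b(y_i)$, where
$$J_b(y)=\{\ell:|y|_0\le\ell\le|y|_0+b|y|_x\}$$
and $|y|_\alpha$ counts the occurrences of $\alpha$ in $y$.

Let $\rho_b(\ell)$ be the set of state pairs $(r,r')$ of $D_V$ such that some $y\in\{0,x\}^*$ with $\ell\in J_b(y)$ leads from $r$ to $r'$. Whether the observation above belongs to $\Phi_b(V)$ is determined by the sequence $\rho_b(\ell_0),\alpha_1,\dots,\alpha_n,\rho_b(\ell_n)$.

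Define the *$b$-type* of $y\in\{0,x\}^*$ to be its state transformation in $D_U$ together with the set $\{\rho_b(\ell):\ell\in J_b(y)\}$. Types range over a finite set independent of $b$. The types of the $y_i$ and the events $\alpha_i$ determine whether a string belongs to $U$ and has all its observations in $\Phi_b(V)$. Hence the truth of (1) for $\sigma$ depends only on which types occur for $b$.

By Parikh's theorem, the statement that a given type occurs for $b$ is expressible in Presburger arithmetic with multiplication by $b$. By [14], it holds for an eventually periodic set of $b$. Finite Boolean combinations of such sets are eventually periodic. Intersecting over $\sigma$ proves part 2.

*Part 3.* Choose distinct events $0,1\in\Sigma_f$ and an event $x\in\Sigma_o^a$. Take the languages $U,V$ of a standard instance with the desired spectrum, and put
$$V'=V\cup(\Sigma_f^*-\{0,1\}^*).$$
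Construct the plant of Appendix A for $U$ and $V'$ over $\Sigma_f\cup\Sigma_o^a$, with a new controllable event $c$.

Every nonbinary observation of a string in $U$ belongs to $\Phi_b(V')$. The binary observations of strings in $U$ and $V'$ are the same as in the standard instance. Thus (1) holds for the same bounds. ∎
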